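# The Exact Margin in the Tempered Growth Condition for Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stratified necessary conditions for differential inclusions rest on two hypotheses. The velocity sets must be pseudo-Lipschitz, with integrable rank $k(t)$, inside a ball of radius $r(t)$. At all nearby states they must also penetrate this ball by a fixed fraction of its radius ('tempered growth'). We ask how fast the depth of penetration $\rho(t)$ may degenerate. For every measurable triple $(k,r,\rho)$, with $k$ integrable and $0<\rho<r$, we decide whether the necessary conditions hold for all problems obeying these bounds, any state dimension and any closed endpoint constraint set being allowed. The criterion is a weighted weak-type condition on $k/\rho$, with exponent $1$ in general and $1/2$ for convex velocity sets. Sufficiency follows from a theorem that also covers state constraints and non-convex radius sets. Whenever the criterion fails, we construct a problem with compact valued, globally Lipschitz dynamics for which no multipliers exist.

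**Keywords:** Necessary Conditions, Differential Inclusions, Tempered Growth, State Constraints.

## 1 Introduction

We are concerned with the hypotheses needed to obtain Euler Lagrange conditions for the problem

$$
(P)\quad\begin{cases}\text{Minimize } \ell(x(S),x(T)) \text{ over } x(\cdot)\in W^{1,1}([S,T];\mathbb R^n) \text{ such that}\\ \dot x(t)\in F(t,x(t)) \ \text{ a.e.},\\ (x(S),x(T))\in E,\\ h(t,x(t))\le 0\ \text{ for all } t\in[S,T].\end{cases}
$$

Here $\ell$ and $h$ are real valued, $E\subset\mathbb R^{2n}$, and $F$ is a multifunction. An arc meeting all the constraints is called feasible.

Conditions for unbounded $F$ were developed by Loewen and Rockafellar [13], Ioffe [8] and Vinter and Zheng [17]. Clarke [6, 7] gave them a stratified form, in which a feasible arc $\bar x(\cdot)$ is compared only with arcs whose velocities lie in a prescribed open set $R(t)$. Bettiol, Boccia and Vinter [2] extended this theory to state constrained problems.

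Suppose that $R(t)$ is the ball $\dot{\bar x}(t)+r(t)\mathbb B$. These theorems assume that $F(t,\cdot)$ is pseudo-Lipschitz on $R(t)$, with integrable rank $k(t)$. They also assume tempered growth, which implies that, for a constant $\gamma<1$,

$$
F(t,x)\cap\big(\dot{\bar x}(t)+\gamma r(t)\bar{\mathbb B}\big)\neq\emptyset\quad\text{for all }x\in\bar x(t)+\epsilon\bar{\mathbb B},\ \text{a.e.}\tag{1.1}
$$

To our knowledge, later treatments [3, 9, 10, 11, 12] retain a fixed fraction of this kind, or hypotheses that imply one.

Examples in [6] and [2, Example 1] show that (1.1) cannot simply be deleted. In the second of these, $F(t,x)$ misses $R(t)$ altogether at states arbitrarily close to $\bar x(t)$, so the velocity restriction acts as a concealed state constraint. This explains why $F(t,x)$ should meet $R(t)$. It does not explain why it should do so with room to spare. We therefore replace (1.1) by

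$$
F(t,x)\cap\big(\dot{\bar x}(t)+(r(t)-\rho(t))\bar{\mathbb B}\big)\neq\emptyset\quad\text{for all }x\in\bar x(t)+\epsilon\bar{\mathbb B},\ \text{a.e.},\tag{1.2}
$$

and ask: *for which margins $\rho(\cdot)>0$ do the stratified necessary conditions survive?*

The answer is expressed through two indices. With $D(M,s):=\{t\mid k(t)>Mr(t),\ \rho(t)<sk(t)\}$, put

$$
\kappa:=\lim_{M\to\infty}\limsup_{s\downarrow0}\frac1s\int_{D(M,s)}r\,dt,\qquad
\kappa_c:=\lim_{M\to\infty}\limsup_{s\downarrow0}\frac1{\sqrt s}\int_{D(M,s)}\sqrt{kr}\,dt.\tag{1.3}
$$

We prove that the necessary conditions hold for all problems with bounds $(k,r,\rho)$ if and only if $\kappa=0$. They hold for all such problems with convex valued $F$ if and only if $\kappa_c=0$. The 'only if' statements refer to problems of arbitrary dimension with arbitrary closed $E$, the setting of [2, 6, 7]. We make no necessity claim for the narrower classes in which $E$ is convex or smooth.

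For instance, take $r\equiv1$, $k(t)=t^{-\alpha}$ and $\rho(t)=t^\beta/2$ on $[0,1]$, with $0<\alpha<1$ and $\beta>0$. No such margin has the form (1.1). The two criteria become

$$\alpha+\beta<1\qquad\text{and}\qquad 2\alpha+\beta<2 .$$

A word on the proofs. The lifting technique of [2, 6, 7] produces a multifunction whose Lipschitz bound is of order $kr/\rho$ (see [2, Lemma 4.4]). This bound need not be integrable when $\kappa=0$. We use instead an iteration of Lyusternik–Graves type over dyadic scales $s$. At scale $s$ the inclusion is enforced only at times where $\rho(t)$ exceeds a multiple of $sk(t)$, and the other times contribute an error $o(s)$. Each step combines Ekeland's principle with a distance function penalty, in the manner of Clarke and Ioffe.

The counter examples are related to a discovery of Bressan [4] and Sussmann [15]: transversality conditions stated with Clarke's normal cone can fail for non-Lipschitz dynamics. In our examples $F$ is globally Lipschitz, and the irregularity is created by the velocity restriction.

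We write $\mathbb B$ and $\bar{\mathbb B}$ for the open and closed Euclidean unit balls, $d_A$ for the distance to $A$ (with $d_\emptyset=+\infty$), and $a^+:=\max\{a,0\}$. The norm of an arc is $\|x\|:=|x(S)|+\int_S^T|\dot x|\,dt$. The limiting normal cone and subdifferential are denoted by $N$ and $\partial$. As in [5, 16],

$$\partial_x^>h(t,x):=\operatorname{co}\{\lim\nabla_xh(t_i,x_i)\mid (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

(The convex hull is not displayed in [2], but it is part of the theorem of [16] used there.) We shall need the standard estimate [14, Thm. 9.40]: if $Y$ has closed graph and is pseudo-Lipschitz with rank $K$ near a point of its graph, then at that point

$$
(\xi,q)\in N_{\operatorname{Gr}Y}\ \Longrightarrow\ |\xi|\le K|q|.\tag{1.4}
$$

## 2 Stratified Necessary Conditions with a Variable Margin

This section states a general theorem, the exact criteria for balls, and three corollaries. Their proofs occupy Sections 3 and 4.

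Fix a feasible arc $\bar x(\cdot)$. By a *radius multifunction* we mean a multifunction $R(\cdot)$ with $\mathcal L\times\mathcal B$ measurable graph and open values, such that $\dot{\bar x}(t)\in R(t)$ a.e. Convexity is not required.

**Definition.** $\bar x(\cdot)$ is a *$W^{1,1}$ local minimizer w.r.t. $R(\cdot)$* if it minimizes the cost among those feasible arcs in some $W^{1,1}$ neighbourhood of $\bar x(\cdot)$ that satisfy $\dot x(t)\in R(t)$ a.e.

The first four hypotheses are those of [2]. For some $\epsilon>0$:

**(H1)** $E$ is closed and $\ell$ is Lipschitz near $(\bar x(S),\bar x(T))$.

**(H2)** On the tube $\{(t,x)\mid |x-\bar x(t)|\le\epsilon\}$, $h$ is upper semicontinuous, and Lipschitz in $x$ with a constant $k_h$.

**(H3)** $F$ is $\mathcal L\times\mathcal B$ measurable with non-empty values, and $F(t,\cdot)$ restricted to $\bar x(t)+\epsilon\bar{\mathbb B}$ has closed graph.

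**(H4)** For some non-negative $k\in L^1$, a.e. $t$ and all $x,x'\in\bar x(t)+\epsilon\bar{\mathbb B}$,
$$F(t,x)\cap R(t)\subset F(t,x')+k(t)|x-x'|\bar{\mathbb B}.$$

Tempered growth is replaced by the following margin hypothesis.

**(M)** For each $\theta>0$ there exist $\epsilon'\in(0,\epsilon]$, a measurable $\rho(t)>0$, an $\mathcal L\times\mathcal B$ measurable $g(t,x)$, and a function $\omega(t,s)\ge0$ measurable in $t$, with these properties. For a.e. $t$, all $s>0$, and all $x,x'\in\bar x(t)+\epsilon'\bar{\mathbb B}$ with $h(t,x)\le0$ and $h(t,x')\le 0$,

- (a) $g(t,\bar x(t))=\dot{\bar x}(t)$, $\ g(t,x)\in F(t,x)$ and $g(t,x)+\rho(t)\mathbb B\subset R(t)$;
- (b) $|g(t,x)-g(t,x')|\le\omega(t,s)$ if $|x-x'|\le s$.

Moreover,

- (c) $\displaystyle\limsup_{s\downarrow0}\ \frac1s\int_{\{\rho<sk\}}\omega(t,s)\,dt<\theta$.

Thus $g$ selects a velocity at depth at least $\rho$ in $R(t)$. It need not be continuous. Its oscillation at scale $s$ is counted only at times when a displacement of size $s$ could use up the margin.

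**Theorem 2.1.** *Let $\bar x(\cdot)$ be a $W^{1,1}$ local minimizer for $(P)$ w.r.t. a radius multifunction $R(\cdot)$, and assume (H1)–(H4) and (M). Then there exist $\lambda\ge0$, $p\in W^{1,1}$, a finite non-negative Borel measure $\mu$ and a Borel function $m$ such that, with*

$$q(t):=p(t)+\int_{[S,t)}m\,d\mu\quad(t<T),\qquad q(T):=p(T)+\int_{[S,T]}m\,d\mu,$$

(i) $\lambda+\|p\|_{L^\infty}+\|\mu\|_{TV}=1$;

(ii) $\dot p(t)\in\operatorname{co}\{\xi\mid(\xi,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}$ *a.e.;*

(iii) $(p(S),-q(T))\in\lambda\,\partial\ell(\bar x(S),\bar x(T))+N_E(\bar x(S),\bar x(T))$;

(iv) $q(t)\cdot(v-\dot{\bar x}(t))\le0$ *for all $v\in F(t,\bar x(t))\cap R(t)$, a.e.;*

(v) $m(t)\in\partial_x^>h(t,\bar x(t))$ *$\mu$-a.e., and $\operatorname{supp}\mu\subset\{t\mid h(t,\bar x(t))=0\}$.*

Now take measurable real valued functions $k,r,\rho$ on $[S,T]$, with $0\le k\in L^1$ and $0<\rho<r$. Let $\mathcal P(k,r,\rho)$ be the class of problems $(P)$, of any dimension, each equipped with a $W^{1,1}$ local minimizer $\bar x(\cdot)$ w.r.t. $R(t)=\dot{\bar x}(t)+r(t)\mathbb B$, for which (H1)–(H4) and (1.2) hold with these functions.

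**Theorem 2.2 (Exact margin).**

(a) *Conditions (i)–(v) can be satisfied for every member of $\mathcal P(k,r,\rho)$ if and only if $\kappa=0$.*

(b) *They can be satisfied for every member with convex valued $F$ if and only if $\kappa_c=0$.*

(c) *If the relevant index is positive, there is a member of the relevant class with no multipliers satisfying (i)–(iii) and $\mu=0$. It has $n=10$, $h\equiv-1$, linear cost, separated endpoint constraints, and compact valued $F$, globally Lipschitz in $x$ with rank $k(t)$. If the index is infinite, the example can be chosen so that multipliers fail to exist even when $N_E$ is replaced by Clarke's normal cone.*

The first corollary contains [2, Thm. 2.1], which corresponds to constant $\gamma$ and convex $R(t)$.

**Corollary 2.3.** *In Thm. 2.1, (M) may be replaced by the following hypothesis: there are measurable functions $r(t)>0$ and $\gamma(t)\in(0,1)$ such that $\dot{\bar x}(t)+r(t)\mathbb B\subset R(t)$ a.e., (1.1) holds with $\gamma=\gamma(t)$, and $k/(1-\gamma)$ is integrable.*

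The second shows that non-emptiness of $F\cap R$ is an adequate substitute for tempered growth only when no substitute is needed.

**Corollary 2.4.** *Take $0\le k\in L^1$ and a measurable $r>0$. Consider the problems with a $W^{1,1}$ local minimizer w.r.t. $R(t)=\dot{\bar x}(t)+r(t)\mathbb B$ that satisfy (H1)–(H4), and in which $F(t,x)\cap R(t)\ne\emptyset$ on the tube. Conditions (i)–(v) can be satisfied for all of them if and only if $k/r$ is essentially bounded. The same is true if only convex valued $F$ are admitted.*

The third extends to (M) the refinement of the Weierstrass condition due to Ioffe [10] (see also [3]).

**Corollary 2.5.** *In Thm. 2.1, suppose that $\bar x(\cdot)$ is a $W^{1,1}$ local minimizer w.r.t. a radius multifunction $Q(\cdot)\supset R(\cdot)$. Then the multipliers can be chosen so that, for a.e. $t$, the inequality in (iv) holds for every $v\in F(t,\bar x(t))\cap Q(t)$ such that $F(t,\cdot)$ is pseudo-Lipschitz near $(\bar x(t),v)$.*

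## 3 Counter Examples and Discussion

We begin by evaluating the indices in simple cases.

**Example 1.** Let $r\equiv1$, $k=t^{-\alpha}$ and $\rho=t^\beta/2$ on $[0,1]$, with $0<\alpha<1$ and $\beta>0$. For small $s$, the set $D(M,s)$ is the interval $(0,(2s)^{1/(\alpha+\beta)})$. Hence $\kappa$ is zero, finite and positive, or infinite according as $\alpha+\beta$ is less than, equal to, or greater than $1$. The same trichotomy holds for $\kappa_c$, with $2\alpha+\beta$ compared to $2$. In particular, for $\alpha=1/2$ and $1/2\le\beta<1$, the necessary conditions hold for convex velocity sets and fail in general.

Next take $r\equiv1$, $k=t^{-1/2}$ and $\rho=\sqrt t\,\log(1/t)$ on $[0,1/2]$. For small $s$, the set $\{\rho<sk\}$ lies in $(0,s/\log(1/s))$, so $\kappa=0$. Here $kr/\rho=1/(t\log(1/t))$ is not integrable. The exact criterion is therefore strictly weaker than the integrability condition of Cor. 2.3.

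Our counter examples use a Lipschitz version of a classical multifunction on the plane without fixed points (cf. [1, Ch. 1]). Let $\mathbb S$ be the unit circle. For $w\in\mathbb R^2$, set $\Gamma(w):=\mathbb S$ if $|w|\le1/4$, and otherwise

$$\Gamma(w):=\Big\{u\in\mathbb S\ \Big|\ \big|u-w/|w|\big|\ge\min\{6(|w|-\tfrac14),\tfrac32\}\Big\}.$$

**Lemma 3.1.** *$\Gamma$ has non-empty compact values and is globally Lipschitz, with some constant $K$. Moreover $|u-w|\ge1/2$ for all $u\in\Gamma(w)$.*

*Proof.* $\Gamma$ is constant on $\frac14\bar{\mathbb B}$. For $|w|>1/8$, $\Gamma(w)$ is the circle with an open, possibly empty, arc removed. The centre $w/|w|$ and the angular length of this arc are locally Lipschitz in $w$, with uniform constants. This proves the first assertion. If $|w|\le1/2$, the inequality is clear. If $|w|\ge1/2$, then $|u-w/|w||\ge3/2>\sqrt2$, so $u\cdot w<0$ and $|u-w|>1$. $\square$

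The next example displays the mechanism with semialgebraic data.

**Example 2.** With state $x=(z,y,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, consider

$$
\begin{cases}\text{Minimize } -z(1)\ \text{ subject to}\\ \dot z=0,\quad\dot y=0,\quad\dot w\in\chi(t,z)\,G(t,y)\quad\text{a.e. on }[0,1],\\ w(0)=0,\quad y(1)\in Y(z(1),w(1)),\end{cases}
$$

where

$$\chi(t,z):=\min\{1,(z/\sqrt t-19)^+\},$$
$$G(t,y):=\Big\{\Big(1-\tfrac{t^2}2+\min\big\{1,\big|y-|y|u\big|/\sqrt t\big\}\Big)u\ \Big|\ u\in\mathbb S\Big\},$$

and $Y(z,w):=z^3\Gamma(400w/z^2)$ for $z>0$, $Y(z,w):=\{0\}$ for $z\le0$.

The dynamics are globally Lipschitz with rank $4/\sqrt t$. Choosing $u$ with $y=|y|u$ shows that (1.2) holds at $\bar x\equiv0$, with $r\equiv1$ and $\rho=t^2/2$. So every velocity set meets the open unit ball.

We claim that $\bar x\equiv0$ is a local minimizer w.r.t. $R\equiv\mathbb B$. Suppose that a feasible arc has $0<z\le1$ and $|\dot w|<1$ a.e., and put $A:=z^2/400$. Then $y=z^3u_0$ with $u_0\in\Gamma(w(1)/A)$.

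- For $t<A$ we have $\chi=1$. The bound $|\dot w|<1$ forces the direction $u$ of $\dot w$ to satisfy $|u-u_0|<t^{5/2}/(2z^3)<1/8$. As $|\dot w-u|\le t^2/2<1/8$, we get $|\dot w-u_0|<1/4$.
- On $(A,z^2/361)$, an interval of length less than $A/4$, we have $|\dot w|<1$.
- For $t\ge z^2/361$ we have $\dot w=0$.

Thus $|w(1)/A-u_0|<1/2$, contrary to Lemma 3.1. The claim follows.

For each $t>0$, $F(t,\cdot)\equiv\{0\}$ near the origin, so (ii) makes $p$ constant. The left transversality condition gives $p_z=0$ and $p_y=0$. Since $\Gamma$ is constant along rays outside $\frac12\mathbb B$, the Lipschitz constant of $Y$ on $\{|z|\le\delta\}$ is $O(\delta)$. By (1.4), every normal to the target at $0$ has zero $z$ and $w$ components. The right transversality condition then gives $\lambda=0$ and $p_w=0$. There are no multipliers, even with Clarke's normal cone.

We now carry out this construction for an arbitrary triple $(k,r,\rho)$.

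**Example 3.** Suppose that $\kappa>0$ (the *general case*) or that $\kappa_c>0$ (the *convex case*), and write $\kappa_*$ for the index concerned.

*Choice of scales.* Put $a_s:=r/2$ in the general case and $a_s:=8\sqrt{rsk}$ in the convex case. Let

$$I(M,s):=\{t\mid k>Mr,\ \ \rho<sk\le r/256\}.$$

Where $sk>r/256$, both $r$ and $\sqrt{rsk}$ are at most $256\,sk$. Also $\int_{\{\rho<sk\}}k\,dt\to0$ as $s\downarrow0$. So the times in $D(M,s)\setminus I(M,s)$ do not contribute to (1.3), and

$$\limsup_{s\downarrow0}\frac1s\int_{I(M,s)}a_s\,dt\ \ge\ \kappa_*/2\quad\text{for every }M>0.$$

Let $c_j:=\min\{j,\kappa_*/2048\}$ for $j\ge1$. We can choose $M_1,s_1,M_2,s_2,\dots$ in turn so that, with $I_j:=I(M_j,s_j)$,

$$
M_j\ge2^{j+4},\quad M_{j+1}\ge\frac1{256s_j},\quad \sigma_j:=512s_j\le4^{-j-1},\quad A_j:=\int_{I_j}a_{s_j}\,dt\ge c_j\sigma_j .\tag{3.1}
$$

Each $A_j$ is finite, because $a_{s_j}\le r/2\le k$ on $I_j$. The sets $I_j$ are disjoint, because $M_j<k/r\le M_{j+1}$ on $I_j$.

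*Velocity sets.* Fix $t\in I_j$, and abbreviate $a=a_{s_j}(t)$ and $\delta=s_jk(t)$. Then $\rho<\delta\le r/256$ and $a\le r/2$. On the closed unit disc $\mathbb D$ define

$$\phi(u):=\sqrt{r^2-a^2|u|^2}\ \ge\ \tfrac{\sqrt3}2\,r .$$

The eigenvalues of $-\nabla^2\phi$ are $a^2/\phi$ and $a^2r^2/\phi^3$. They lie in $[a^2/r,2a^2/r]$, which in the convex case is $[64\delta,128\delta]$. For $u,\xi\in\mathbb D$ put

$$
\psi(u,\xi):=\begin{cases}\phi(u)+32\delta|u-\xi|^2-2\delta&\text{in the general case},\\ \phi(\xi)+\nabla\phi(\xi)\cdot(u-\xi)-2\delta&\text{in the convex case}.\end{cases}
$$

In both cases

$$
32\delta|u-\xi|^2\le\psi(u,\xi)-\phi(u)+2\delta\le64\delta|u-\xi|^2,\qquad|\nabla_\xi\psi|\le256\delta.\tag{3.2}
$$

In particular $0<\psi\le\phi(u)+r$. With $\pi$ the projection onto $\mathbb D$, define

$$G_t(y):=\big\{\big(au,\ \psi(u,\pi(y/\sigma_j))\big)\ \big|\ u\in\mathbb D\big\}\subset\mathbb R^2\times\mathbb R,\qquad y\in\mathbb R^2 .$$

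This set is compact. In the convex case it is an affine image of $\mathbb D$, hence convex. By (3.2) it has three properties.

1. $G_t(y)\subset2r\bar{\mathbb B}$, and $G_t$ is Lipschitz with constant $256\delta/\sigma_j=k(t)/2$.
2. $G_t(y)$ meets $(r-\rho)\bar{\mathbb B}$. Indeed, the point with $u=\pi(y/\sigma_j)$ has squared length $r^2-4\delta\phi(u)+4\delta^2\le(r-\delta)^2$.
3. If the point with parameter $u$ lies in $r\mathbb B$, then $\psi<\phi(u)$, and so $|u-\pi(y/\sigma_j)|<1/4$.

*The problem.* Let $\chi$ be the continuous function equal to $1$ on $[1,2]$, equal to $0$ outside $(3/4,5/2)$, and affine in between. Put $\chi_j(z):=\chi(2^jz)$. This function has Lipschitz constant $2^{j+2}$, and the $\chi_j$ with indices of the same parity have disjoint supports. Write $[j]\in\{0,1\}$ for the parity of $j$.

The state is $x=(z,y_0,y_1,w_0,w_1,\zeta)\in\mathbb R\times(\mathbb R^2)^4\times\mathbb R$. For $t\in I_j$, let $F(t,x)$ consist of the velocities such that

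$$(\dot w_{[j]},\dot\zeta)\in\chi_j(z)\,G_t(y_{[j]})$$

and all other components vanish. At the remaining times let $F(t,x):=\{0\}$. Since $2^{j+2}\cdot2r\le k/2$ on $I_j$, properties 1 and 2 show that $F(t,\cdot)$ is globally Lipschitz with rank $k(t)$ and satisfies (1.2) at $\bar x\equiv0$.

For $i=0,1$ define

$$Y_i(z,w):=\chi_j(z)\,\sigma_j\,\Gamma(w/A_j)\quad\text{if }\chi_j(z)>0\text{ for some }j\text{ with }[j]=i,$$

and $Y_i(z,w):=\{0\}$ otherwise. By (3.1), on the support of such a $\chi_j$ this multifunction has Lipschitz constant $2^{-j}$ in $z$ and $K/c_j$ in $w$. Hence $Y_i$ is globally Lipschitz. If $\kappa_*=\infty$, its Lipschitz constant on $\{|z|\le\delta'\}$ tends to zero with $\delta'$.

We minimize $-z(T)$, with $h\equiv-1$ and $E=E_0\times E_1$, where

$$E_0:=\{w_0=w_1=0\},\qquad E_1:=\{y_i\in Y_i(z,w_i),\ i=0,1\}.$$

*Optimality of $\bar x\equiv0$.* Along any trajectory $z$, $y_0$ and $y_1$ are constant. Suppose that a feasible arc has $0<z\le1$ and $\dot x\in r\mathbb B$ a.e. Choose $j\ge1$ with $2^jz\in[1,2]$, and let $i=[j]$. The terminal constraint gives $y_i=\sigma_ju_0$ with $u_0\in\Gamma(w_i(T)/A_j)$.

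The component $w_i$ moves only during $I_j$. There, by property 3, $|\dot w_i-a_{s_j}u_0|\le a_{s_j}/4$. Integration gives $|w_i(T)/A_j-u_0|\le1/4$, contrary to Lemma 3.1. So $\bar x\equiv0$ is a $W^{1,1}$ local minimizer w.r.t. $r(\cdot)\mathbb B$.

*Absence of multipliers.* Since $h\equiv-1$, we must have $\mu=0$. For each $t$, $F(t,\cdot)\equiv\{0\}$ near the origin, so (ii) makes $p$ constant. Condition (iii) reads

$$p\in N_{E_0}(0),\qquad\lambda e_z-p\in N_{E_1}(0),$$

where $e_z$ is the unit vector of the $z$ axis. By the first relation, only the $w$ components of $p$ can be non-zero. Now $E_1$ is the graph of a Lipschitz multifunction with values in the $y$ variables, and $\lambda e_z-p$ has zero $y$ components. By (1.4) this vector vanishes. Thus $\lambda=0$ and $p=0$, in violation of (i).

If $\kappa_*=\infty$, (1.4) shows that $N_{E_1}(0)$ lies in the subspace of the $y$ variables. So does its closed convex hull, and the same conclusion holds with Clarke's normal cone.

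## 4 Proofs of the Theorems and Corollaries

We shall use known necessary conditions for Lipschitz data, in the following form.

**Proposition 4.1.** *Let $\Lambda(t,x,v)$ be finite and measurable in $t$. Suppose that it is globally Lipschitz in $x$ with integrable rank, and in $v$ with constant rank. Let $y(\cdot)$ be a $W^{1,1}$ local minimizer, of finite cost, for*

$$\ell_0(x(S),x(T))+\int_S^T\Lambda(t,x,\dot x)\,dt$$

*subject to the endpoint and state constraints of $(P)$. Assume (H1) and (H2) along $y(\cdot)$, with $\ell_0$ in place of $\ell$. Then there are multipliers satisfying (i), (iii) and (v) for $\ell_0$ and $y(\cdot)$, such that for a.e. $t$*

$$\dot p(t)\in\operatorname{co}\{\xi\mid(\xi,q(t))\in\lambda\,\partial\Lambda(t,y(t),\dot y(t))\},$$
$$q(t)\cdot(v-\dot y(t))\le\lambda\big[\Lambda(t,y(t),v)-\Lambda(t,y(t),\dot y(t))\big]\quad\text{for all }v\in\mathbb R^n .$$

*Proof.* Apply [16, Thm. 10.3.1], restated as [2, Prop. 4.1], to the globally Lipschitz inclusion $(\dot x,\dot z)\in\operatorname{epi}\Lambda(t,x,\cdot)$ with $z(S)=0$ and cost $\ell_0+z(T)$. The costate of $z$ is the constant $-\lambda$. $\square$

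After a translation we may assume throughout that $\bar x\equiv0$ and $\ell(0,0)=0$.

In proving Thm. 2.1 we may also assume that $k>0$. Indeed, where $k(t)=0$, (H4) gives $0\in F(t,x)$ for all $|x|\le\epsilon$. At these times we can take $g=0$ and $\omega=0$ in (M), and replace $k(t)$ by $1$.

Define the depth of a velocity, and a weighted distance to the graph of $F$, by

$$\Delta_t(v):=d_{\mathbb R^n\setminus R(t)}(v),$$
$$\Phi_t(x,v):=\min\{k(t)|x-x'|+|v-v'|\ \mid\ |x'|\le\epsilon,\ v'\in F(t,x')\}.$$

Both are measurable in $t$, by the measurable projection theorem. The function $\Phi_t$ is globally Lipschitz, with rank $k(t)$ in $x$ and rank $1$ in $v$.

**Lemma 4.2.** *For a.e. $t$:*

(a) *If $|x|\le\epsilon$ and $d_{F(t,x)}(v)<\Delta_t(v)$, then $\Phi_t(x,v)=d_{F(t,x)}(v)$.*

(b) *$\partial\Phi_t(0,0)\subset N_{\operatorname{Gr}F(t,\cdot)}(0,0)$.*

*Proof.* (a) Clearly $\Phi_t(x,v)\le d_{F(t,x)}(v)$. A minimizing pair $(x',v')$ therefore has $|v-v'|<\Delta_t(v)$, so $v'\in R(t)$. By (H4), $d_{F(t,x)}(v)\le|v-v'|+k(t)|x-x'|=\Phi_t(x,v)$.

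(b) Let $b'$ be a nearest point of the graph to a point $b$ near $(0,0)$. For $b''$ in the graph and near $b'$, we have $\Phi_t(b+b''-b')\le\Phi_t(b)$. So every Fréchet subgradient of $\Phi_t$ at $b$ is a Fréchet normal to the graph at $b'$. Let $b\to(0,0)$. $\square$

### Proof of Thm. 2.1

**Step 1: Parameters.** Fix $\theta\in(0,1/12]$, and take $\epsilon',\rho,g,\omega$ as supplied by (M) for the number $\theta/36$. Choose $0<\eta\le\min\{\theta,\epsilon'/2\}$ so small that the minimizing property of $\bar x$ and the Lipschitz property of $\ell$ both apply to arcs with $\|x\|\le\eta$. Then choose $s_0\in(0,\theta\eta]$ such that

$$
\int_{\{\rho<sk\}}\omega(t,s)\,dt\le\frac{\theta s}{36}\quad\text{for }0<s\le12s_0,\qquad\operatorname{meas}\{\rho<12s_0k\}\le\theta.\tag{4.1}
$$

Put

$$s_j:=2^{-j}s_0,\qquad\mathcal T_j:=\{t\mid\rho(t)\ge12s_jk(t)\},\qquad\rho_0:=\min\{\rho/2,\eta k\}>0,$$
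$$\ell^+(x):=\big(\ell(x(S),x(T))+\theta s_0\big)^+,\qquad V(t):=\{v\in F(t,0)\mid\Delta_t(v)\ge6\eta k(t)\}.$$

The sets $\mathcal T_j$ increase to a set of full measure. The set $V(t)$ is closed, and may be empty. Let $\mathcal S$ be the complete metric space of arcs with $\|x\|\le\eta$ that satisfy the endpoint and state constraints.

A *pair of level $j$* consists of an arc $x_j\in\mathcal S$, with $\|x_j\|\le2s_0-2s_j$, and a measurable function $e_j(t)\in F(t,x_j(t))$ such that

$$\Delta_t(e_j(t))\ge\rho_0(t)+6s_jk(t)\ \text{ a.e. on }\mathcal T_j,\qquad e_j(t)=g(t,x_j(t))\ \text{ a.e. off }\mathcal T_j,\tag{4.2}$$
$$\ell^+(x_j)+\tfrac32\int_S^T|\dot x_j-e_j|\,dt\le\theta s_j.\tag{4.3}$$

The pair $(0,0)$ has level $0$, since $\Delta_t(0)\ge\rho(t)$ by (M)(a).

**Step 2: Passing to the next level.** Take a pair of level $j$. For $t\in\mathcal T_j$, let $Z_j(t)$ be the union of the closed balls

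$$e_j(t)+s_jk(t)\bar{\mathbb B}\qquad\text{and}\qquad v+\eta k(t)\bar{\mathbb B},\quad v\in V(t).$$

This union is closed. If one of these balls has centre $c$ and radius $\sigma$, then (4.2), the definition of $V(t)$ and the inequality $s_j\le\eta$ give

$$
\Delta_t(c)>5\sigma,\qquad\Delta_t(c)-2\sigma\ge\rho_0(t)+6s_{j+1}k(t).\tag{4.4}
$$

Define

$$
L_j(t,x,v):=\begin{cases}\Phi_t(x,v)+\frac12d_{Z_j(t)}(v)&\text{if }t\in\mathcal T_j,\\ |v-e_j(t)|&\text{otherwise},\end{cases}
$$

and $J_j(x):=\ell^+(x)+\int_S^TL_j(t,x,\dot x)\,dt$.

The function $L_j$ is non-negative, measurable in $t$, and Lipschitz with rank $k(t)$ in $x$ and $3/2$ in $v$. It vanishes at $(t,x_j(t),e_j(t))$. So $J_j$ is finite and continuous on $\mathcal S$, and $J_j(x_j)\le\theta s_j$ by (4.3). Ekeland's principle provides $y\in\mathcal S$ such that

$$
\|y-x_j\|\le s_j\qquad\text{and}\qquad y\text{ minimizes }J_j(\cdot)+\theta\|\cdot-y\|\text{ over }\mathcal S.\tag{4.5}
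$$

In particular $\|y\|\le2s_0-2s_{j+1}<\eta$. Since $|y(t)-x_j(t)|\le s_j$ and $|y(t)|\le\eta$, (H4) shows that each of the balls making up $Z_j(t)$ meets $F(t,y(t))$.

Call a time $t$ *steep* if there is $v\ne\dot y(t)$ with

$$
L_j(t,y(t),v)\le L_j(t,y(t),\dot y(t))-\tfrac16|v-\dot y(t)|.\tag{4.6}
$$

We *stop* if $\ell^+(y)>0$, or if the steep times do not form a null set. Suppose that we do not stop. We shall construct a pair of level $j+1$.

If $t\notin\mathcal T_j$ is not steep, then $\dot y(t)=e_j(t)=g(t,x_j(t))$.

Now let $t\in\mathcal T_j$ be a time that is not steep. Among the balls making up $Z_j(t)$ choose one nearest to $\dot y(t)$, with centre $c$ and radius $\sigma$. We make two claims.

*A. $|\dot y(t)-c|\le2\sigma$.* Otherwise take a point $v$ of this ball in $F(t,y(t))$. Then $v\neq\dot y(t)$, $L_j(t,y(t),v)=0$, and

$$|v-\dot y(t)|\le|\dot y(t)-c|+\sigma\le3\big(|\dot y(t)-c|-\sigma\big)=3d_{Z_j(t)}(\dot y(t))\le6L_j(t,y(t),\dot y(t)).$$

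So $t$ is steep, a contradiction.

*B. $\dot y(t)\in F(t,y(t))$.* By A and (4.4), $d_{F(t,y(t))}(\dot y(t))\le3\sigma<\Delta_t(\dot y(t))$. Let $v$ be a point of $F(t,y(t))$ nearest to $\dot y(t)$. Lemma 4.2(a) gives $\Phi_t(y(t),\dot y(t))=|v-\dot y(t)|$. Hence

$$L_j(t,y(t),v)=\tfrac12d_{Z_j(t)}(v)\le L_j(t,y(t),\dot y(t))-\tfrac12|v-\dot y(t)|.$$

As $t$ is not steep, $v=\dot y(t)$.

Set $x_{j+1}:=y$. Let $e_{j+1}:=\dot y$ on $\mathcal T_j$, and $e_{j+1}(t):=g(t,y(t))$ elsewhere. By B and (M)(a), $e_{j+1}(t)\in F(t,x_{j+1}(t))$ a.e.

The depth estimate in (4.2) at level $j+1$ holds on $\mathcal T_j$ by A and (4.4). On $\mathcal T_{j+1}\setminus\mathcal T_j$ it holds because

$$\Delta_t(e_{j+1}(t))\ge\rho(t)\ge\rho(t)/2+6s_{j+1}k(t).$$

Finally $\ell^+(y)=0$, and (M)(b) and (4.1) give

$$
\tfrac32\int_S^T|\dot x_{j+1}-e_{j+1}|\,dt\le\tfrac32\int_{\{\rho<12s_jk\}}\omega(t,12s_j)\,dt\le\tfrac32\cdot\frac{12\theta s_j}{36}=\theta s_{j+1}.
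$$

So $(x_{j+1},e_{j+1})$ has level $j+1$.

**Step 3: The construction stops.** Suppose that it does not. Since $\sum\|x_{j+1}-x_j\|\le2s_0$, the arcs $x_j$ converge in $W^{1,1}$ to some $x_\infty\in\mathcal S$, and $\dot x_j\to\dot x_\infty$ a.e. Almost every $t$ belongs to $\mathcal T_j$ for all large $j$. For such $t$ and $j$,

$$\dot x_{j+1}(t)\in F(t,x_{j+1}(t)),\qquad\Delta_t(\dot x_{j+1}(t))\ge\rho_0(t)>0.$$

In the limit, $\dot x_\infty(t)\in F(t,x_\infty(t))\cap R(t)$ a.e. By (4.3), $\ell(x_\infty(S),x_\infty(T))\le-\theta s_0<0$. This contradicts the optimality of $\bar x$.

**Step 4: Approximate multipliers.** Let $y$ and $L=L_j$ belong to the level at which we stop. Since $\|y\|<\eta$, (4.5) allows us to apply Prop. 4.1, with integrand $L+\theta|v-\dot y(t)|$ and endpoint cost $\ell^++\theta|x(S)-y(S)|$.

The sum and maximum rules yield $(\lambda,p,\mu,m)$, satisfying (i) and, along $y$, (v). They also yield a number $\nu\in[0,1]$, equal to $1$ if $\ell^+(y)>0$, such that

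$$\dot p(t)\in\operatorname{co}\{\xi\mid(\xi,q(t))\in\lambda\,\partial L(t,y(t),\dot y(t))+\{0\}\times\theta\bar{\mathbb B}\}\quad\text{a.e.},\tag{4.7}$$
$$(p(S),-q(T))\in\lambda\nu\,\partial\ell(y(S),y(T))+N_E(y(S),y(T))+\theta\bar{\mathbb B}\times\{0\},\tag{4.8}$$
$$q(t)\cdot(v-\dot y(t))\le\lambda\big[L(t,y(t),v)-L(t,y(t),\dot y(t))+\theta|v-\dot y(t)|\big]\quad\text{for all }v,\ \text{a.e.}\tag{4.9}$$

We claim that

$$
\lambda\nu+\|p\|_{L^\infty}+\|\mu\|_{TV}\ge(13+12k_h)^{-1}.\tag{4.10}
$$

If $\ell^+(y)>0$, the left side equals $1$. Otherwise (4.9) holds at some steep time $t$. Inserting the vector $v$ of (4.6), we obtain $|q(t)|\ge\lambda(\frac16-\theta)\ge\lambda/12$. Since $|m|\le k_h$, it follows that $\lambda\le12(\|p\|_{L^\infty}+k_h\|\mu\|_{TV})$. Together with (i), this proves (4.10).

**Step 5: Passage to the limit.** Carry out Steps 1–4 with $\theta_i=2^{-i}$, $i\ge4$, and label the resulting objects by $i$. We have $\|y_i\|\le2\theta_i\eta_i$. So $y_i\to0$ uniformly. Also $\sum_i\eta_i^{-1}\int|\dot y_i|\,dt<\infty$, so $\dot y_i(t)/\eta_i\to0$ a.e.

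By (4.1) and the Borel–Cantelli lemma, almost every $t$ has the following properties for all large $i$:

- $L_i(t,\cdot,\cdot)$ is given by the first line of its definition;
- $0\in V_i(t)$ and $|\dot y_i(t)|<\eta_ik(t)$.

For such $t$ and $i$, $L_i(t,\cdot,\cdot)=\Phi_t$ near $(y_i(t),\dot y_i(t))$.

By (4.7), $|\dot p_i|\le k$. Along a subsequence, then, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^1$, $\mu_i\to\mu$ weakly$^*$, $\lambda_i\to\lambda'$ and $\lambda_i\nu_i\to\lambda$.

The multifunction $\partial_x^>h$ is bounded and convex valued, and has closed graph. By [16, Prop. 9.2.1] we may therefore also assume that $m_i\,d\mu_i\to m\,d\mu$ weakly$^*$, with $m(t)\in\partial_x^>h(t,0)$ $\mu$-a.e. This gives (v), since $\partial_x^>h(t,0)$ is empty on the open set where $h(t,0)<0$. Moreover $q_i(t)\to q(t)$ at $t=T$ and at every $t$ that is not an atom of $\mu$.

Condition (iii) follows from (4.8). By (4.10), $\lambda+\|p\|_{L^\infty}+\|\mu\|_{TV}>0$, and (i) is obtained by scaling at the end.

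For a.e. $t$, the sets whose convex hulls appear in (4.7) lie in $k(t)\bar{\mathbb B}$. Each cluster point $\xi$ of these sets satisfies $(\xi,q(t))\in\lambda'\partial\Phi_t(0,0)$. By Lemma 4.2(b), it belongs to the compact set

$$\{\xi\in k(t)\bar{\mathbb B}\mid(\xi,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(0,0)\}.$$

Mazur's lemma now gives (ii).

Finally, fix $t$ outside the exceptional null sets and take any $v\in F(t,0)\cap R(t)$. As $R(t)$ is open, $v\in V_i(t)$ for large $i$. Then $L_i(t,y_i(t),v)\le k(t)|y_i(t)|$, and (4.9) implies

$$q_i(t)\cdot(v-\dot y_i(t))\le k(t)|y_i(t)|+\theta_i|v-\dot y_i(t)|.$$

In the limit we obtain (iv). $\square$

In the remaining proofs, $g_0(t,x)$ denotes a point of least norm in $F(t,x)$, chosen $\mathcal L\times\mathcal B$ measurably on the tube [14, Ch. 14]. We have $g_0(t,0)=0$, and $|g_0(t,x)|\le k(t)|x|$ by (H4).

### Proof of Thm. 2.2

Example 3 proves (c), and with it the necessity statements in (a) and (b). For sufficiency we verify (M) with $g=g_0$.

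Given $M>0$, let $\epsilon':=\min\{\epsilon,1/(2M)\}$. Define $\rho':=r/2$ where $k\le Mr$, and $\rho':=\rho$ elsewhere. For $|x|\le\epsilon'$ we have $|g_0(t,x)|\le r(t)-\rho'(t)$. This follows from $|g_0|\le k|x|$ in the first case and from (1.2) in the second. So (M)(a) holds with margin $\rho'$. Furthermore,

$$\{\rho'<sk\}=D(M,s)\quad\text{for }s\le1/(2M).$$

Condition (M)(b) holds with $\omega=2r$. If $\kappa=0$, then (M)(c) holds for large $M$. This proves (a).

Suppose now that $F$ is convex valued. Let $e=g_0(t,x)$ and $e'=g_0(t,x')$, where $|x-x'|\le s$. By (H4) there is $f\in F(t,x')$ with $|e-f|\le ks$. The least norm property gives $e'\cdot(f-e')\ge0$, whence $e'\cdot(e-e')\ge-rks$. Adding the symmetric inequality, we get

$$|e-e'|^2\le2rks .$$

So we may take $\omega(t,s)=\sqrt{2r(t)k(t)s}$. If $\kappa_c=0$, then (M)(c) holds for large $M$. This proves (b). $\square$

### Proof of Cor. 2.3

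Take $g=g_0$, $\rho=(1-\gamma)r$ and $\omega=2r$. Conditions (M)(a) and (b) are clear, and

$$\frac1s\int_{\{\rho<sk\}}2r\,dt\le2\int_{\{\rho<sk\}}\frac k{1-\gamma}\,dt\to0\quad\text{as }s\downarrow0.\qquad\square$$

### Proof of Cor. 2.4

If $k\le Mr$ a.e., then (1.1) holds with $\gamma=1/2$ once $\epsilon\le1/(2M)$, and Cor. 2.3 applies.

Otherwise choose disjoint sets $B_i\subset\{k>ir\}$ of positive measure. Put $b_i:=\int_{B_i}\sqrt{kr}\,dt>0$ and $s_i:=\min\{1/i,\,b_i^2/i^2\}$. Define $\rho:=\frac12\min\{r,s_ik\}$ on $B_i$, and $\rho:=r/2$ elsewhere. For $i\ge M$ we have $B_i\subset D(M,s_i)$ and $b_i/\sqrt{s_i}\ge i$. Hence $\kappa_c=\infty$, and Thm. 2.2 supplies a convex valued counter example satisfying (1.2). $\square$

### Proof of Cor. 2.5

For an integer $N\ge1/\epsilon$, let $B_N:=\{t\mid k(t)\le N,\ \Delta_t(0)\ge2/N\}$. For $t\in B_N$, adjoin to $R(t)$ every ball $U=c+N^{-1}\mathbb B$, with $c\in\mathbb Q^n$, such that $U\subset Q(t)$ and

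$$F(t,x)\cap U\subset F(t,x')+N|x-x'|\bar{\mathbb B}\quad\text{for all }x,x'\in N^{-1}\bar{\mathbb B}.$$

For each $c$, the set of times concerned is measurable by the projection theorem. We thus obtain a radius multifunction $R_N(\cdot)\subset Q(\cdot)$. It satisfies (H4) with $\epsilon=1/N$, and with rank $N$ on $B_N$ and $k$ elsewhere.

It also satisfies (M). Keep the given data off $B_N$, reduce $\epsilon'$ to at most $N^{-2}$, and on $B_N$ take $g=g_0$, $\rho=1/N$ and $\omega=2/N$. The set $B_N$ then contributes nothing to (M)(c) for $s\le N^{-2}$.

Thm. 2.1 gives multipliers for each $N$. By (ii), (1.4) and the original hypothesis (H4), they satisfy $|\dot p_N|\le k|q_N|\le(1+k_h)k$. We may therefore pass to the limit as in Step 5, preserving (i)–(v). For a.e. $t$, each velocity described in the corollary belongs to $R_N(t)$ for all large $N$. So the limiting multipliers satisfy the inequality in (iv) at all these velocities. $\square$
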